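# The Value of Predictions in Constrained Online Convex Optimization with Memory: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what untrusted predictions are worth in Constrained Online Convex Optimization with Memory (COCO-M) when the learner competes with all feasible fixed decisions. For smooth convex losses and any finite system of linear memory constraints with adversarial budgets, the answer is governed by one number $k\in\{1,2,\dots,\infty\}$, read from the Smith forms of the active constraints. With prediction horizon $H$ and root-mean-square error $\varepsilon$, the minimax sum of regret and cumulative constraint violation has order
$$\sqrt T\,(\varepsilon+H^{-k})^{1-\frac1{2k}},$$
up to an additive $O(H)$. Every $k$ occurs. Exact predictions of bounded horizon give bounded regret and violation if and only if $k=\infty$. In that case, in dimension $d$ with memory $m$, horizon $dm+1$ gives regret $O(1+\varepsilon\sqrt T)$ and constant violation, and no shorter horizon suffices in general. The algorithms do not know $\varepsilon$. For arbitrary convex losses and constraints, the minimax rate is that of $k=1$.

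## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to a decision $x_t$ before seeing a convex loss, and is compared with the best fixed decision. In COCO-M it must also respect constraints, and both the losses and the constraints depend on a window $x_{t-m},\dots,x_t$. Ramp limits, sliding energy budgets and linear dynamics all have this form. Performance is measured by the regret $\mathcal R_T$ and the cumulative constraint violation (CCV) $\mathcal V_T$.

Such systems usually come with short-range forecasts. Without memory or constraints, exact one-step predictions reduce regret from $\sqrt T$ to a constant. Abdullah et al. (2026a) extended this to COCO-M with separable linear functions, but their benchmark must satisfy each summand of each constraint separately. For the constraint $x_t-x_{t-1}\le0$, every constant decision is feasible, while only $0$ meets that requirement. They leave open what predictions can achieve against a larger benchmark set.

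**Contributions.** We answer this question for the full benchmark set. To each finite system of linear memory constraints we attach an *order* $k$, and we prove matching upper and lower bounds for every such system.

| Order | Example | Minimax $\mathcal R_T+\mathcal V_T$ |
|---|---|---|
| $1$ | $x_t-x_{t-1}\le0$ | $\sqrt T\,(H^{-1/2}+\varepsilon^{1/2})$ |
| $2$ | $x_t-2x_{t-1}+x_{t-2}\le0$ | $\sqrt T\,(H^{-3/2}+\varepsilon^{3/4})$ |
| $k$ | $k$-th difference $\le0$ | $\sqrt T\,(H^{1/2-k}+\varepsilon^{1-1/(2k)})$ |
| $\infty$ | sliding-window budgets | $\varepsilon\sqrt T$ |

The rates hold up to an additive $O(H)$ for finite $k$, and up to an additive $O(1)$ for $k=\infty$ and $H\ge dm+1$ (Theorems 1–3). The losses need not be linear or separable. We use neither Slater's condition nor predictions of the constraints. For $k=\infty$, the CCV is bounded however poor the predictions are, and is zero when the budgets are fixed and known.

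We also treat arbitrary time-varying convex constraints and nonsmooth losses. There, a dimension-free algorithm attains the rate of order one, which is therefore the minimax rate of the general problem (Theorem 4).

All proofs are in the Appendix.

## 2 Related work

**COCO Bounds.** Without memory, Sinha and Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV using an exponential penalty. Balasundaram et al. (2026) improve the CCV in low dimension. Valls et al. (2020) study fixed constraint functions with varying right-hand sides, the memoryless analogue of our main model.

**COCO-M and Non-stochastic Control.** Memory is usually handled by moving rarely or slowly (Merhav et al. 2002; Anava et al. 2015). Li et al. (2021) combine slow movement with a fixed safety margin. For adversarial memory constraints, Liu et al. (2023) obtain $\tilde O(T^{2/3})$ regret and CCV, and Abdullah et al. (2026a) obtain $\tilde O(\sqrt T)$ regret and $O(T^{3/4})$ CCV. Our order-one case is related to movement budgets (Wang et al. 2021) and to switching costs with one-step look-ahead (Zhang et al. 2021).

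**Optimism.** Prediction-dependent bounds are known for OCO (Chiang et al. 2012; Rakhlin and Sridharan 2013), delayed feedback (Flaspohler et al. 2021), unconstrained memory (Mhaisen and Iosifidis 2024) and memoryless constraints (Lekeufack and Jordan 2024). Under strong convexity, regret can decay exponentially in the horizon (Li et al. 2019; Yu et al. 2020).

The closest work is Abdullah et al. (2026a, 2026b). The second paper removes separability and allows dynamic comparators. It measures prediction error on subgradients of the positive part of the constraint along the learner's own future trajectory. That error depends on decisions not yet taken. Ours depends only on the predicted and true functions, and Section 5 shows that the difference matters.

**Summary.** To our knowledge, no earlier work identifies which memory constraints benefit from predictions, or at what rate. The form of our result resembles the classification of partial monitoring games (Bartók et al. 2014). The condition $k=\infty$ is a version of the classical non-resonance condition for constant references (Davison 1976), imposed on every active set.

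## 3 Preliminaries

**Notation.** We write $x_{t-m}^t=(x_{t-m},\dots,x_t)$, with $m\ge1$, and $y^+=\max\{y,0\}$. The norm $\|\cdot\|$ is Euclidean. Polynomials in $z$ act on sequences through the delay $(zx)_t=x_{t-1}$. For a scalar polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. The sequence $\mathbf 1_\tau$ equals $1$ at times $t\ge\tau$ and $0$ before.

**Background.** In rounds $t=1,\dots,T$, the learner plays $x_t\in\mathcal X\subset\mathbb R^d$ and then observes $f_t,g_t:\mathcal X^{m+1}\to\mathbb R$. The benchmark set
$$\mathcal X_T^m=\{u\in\mathcal X: g_t(u,\dots,u)\le0\text{ for all }t\}$$
is assumed nonempty, and
$$\mathcal R_T=\sum_t f_t(x_{t-m}^t)-\min_{u\in\mathcal X_T^m}\sum_t f_t(u,\dots,u),\qquad \mathcal V_T=\sum_t g_t^+(x_{t-m}^t).$$
The learner chooses $x_{1-m},\dots,x_0\in\mathcal X$ before the game. Prescribing them instead changes both quantities by $O(1)$.

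**Learning Model & Assumptions.** The adversary is oblivious. The following assumptions hold everywhere except in Theorem 4.

**Assumption 1 (Constraints).** The learner knows an $n\times d$ polynomial matrix $A(z)$ of degree at most $m$, with rows $a_i(z)$, and a bounded box $\mathcal B=[b^{\min},b^{\max}]\subset\mathbb R^n$. The adversary chooses budgets $b_t\in\mathcal B$, and
$$g_t(x_{t-m}^t)=\max_i\{(a_i(z)x)_t-b_{t,i}\}.$$
The set $\mathcal X$ is a polytope. Its defining inequalities are listed among the rows, with degree zero and fixed budgets.

Put $\bar A=A(1)$, $\bar a_i=a_i(1)$ and $S(b)=\{u:\bar Au\le b\}$. Since $\mathcal X$ is bounded, $\bar A$ has full column rank. The slack of row $i$ is $s_i(u,b)=b_i-\bar a_iu$. If $b^\star$ is the coordinatewise minimum of the budgets, then $\mathcal X_T^m=S(b^\star)$. We write $B_T=\|b^{\max}-b^\star\|_1$, which is bounded independently of $T$. To exclude a trivial case, we assume that $S(b^{\max})$ has more than one point.

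**Assumption 2 (Losses).** Each $f_t$ is convex and differentiable, $\|\nabla f_t\|\le1$, and $\nabla f_t$ is $1$-Lipschitz.

Before round $t$, the learner receives predictions $\tilde f_{\tau|t}$ for $t\le\tau<t+H$, with gradients of norm at most $1$. They may be revised every round. Their errors are
$$e_\tau=\max_t\sup_{\mathbf x}\|\nabla\tilde f_{\tau|t}(\mathbf x)-\nabla f_\tau(\mathbf x)\|\le2,\qquad \mathcal E_T=\sum_{\tau\le T}e_\tau^2.$$
The positive constants $c,C$ depend only on $A,\mathcal B,\mathcal X,m$ and may change from line to line.

**The order.** Let $\mathcal I$ be the finite family of active sets $\{i:s_i(u,b)=0\}$, for $b\in\mathcal B$ and $u\in S(b)$. The rows in $I$ form a matrix with a Smith factorization $A_I=\mathsf{PDQ}$ (Kailath 1980). Here $\mathsf P,\mathsf Q$ are square polynomial matrices with polynomial inverses. The only nonzero entries of $\mathsf D$ are its first $r$ diagonal entries, the invariant factors $\pi_1,\dots,\pi_r$.

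**Definition 1.** Let $k(I)$ be the smallest positive multiplicity of the root $z=1$ among $\pi_1,\dots,\pi_r$. Set $k(I)=\infty$ if none of them vanishes at $1$. The *order* of the system is $k=\min_{I\in\mathcal I}k(I)$.

Thus $k=\infty$ exactly when every $\bar A_I$ has the same rank as $A_I(z)$ over the rational functions. For example:

- The order is infinite if every $\bar A_I$ has full rank.
- It is also infinite if each row is a fixed vector times a scalar polynomial that is nonzero at $1$. This covers sliding-window budgets.
- On $[-1,1]^2$, the constraints $\pm(1-z)^kx^{(1)}\le x^{(2)}$ have order $k$, although $(0,1/2)$ is strictly feasible.

We use the order through two properties.

**Lemma 1.**

(a) Let $I\in\mathcal I$ and $\bar A_I\delta=0$. There is a polynomial vector $\beta$ with $\beta(1)=\delta$ as follows. If $k<\infty$, then $\deg\beta\le k-1$ and $(1-z)^k$ divides $A_I\beta$. If $k=\infty$, then $\deg\beta\le(d-1)m$ and $A_I\beta=0$.

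(b) If $k<\infty$, there are $I\in\mathcal I$, $\delta\in\ker\bar A_I$ and polynomial row vectors $y,w$ such that $yA_I=(1-z)^kw$ and $w(1)\delta=1$.

We denote the degree bound in (a) by $\ell$.

## 4 Algorithm Design & Analysis

The algorithm moves between feasible constant decisions, which we call *anchors*. Jumping between two anchors can violate a memory constraint. We therefore pass each displacement $h$ through a polynomial filter fitted to the current slacks.

**Lemma 2 (Filters).** For each $b\in\mathcal B$ and $u\in S(b)$ there is a $d\times d$ polynomial matrix $N=N[u,b]$, from a fixed finite family, with $N(1)=\mathrm{Id}$, $\deg N\le\ell$ and the following property. If $\zeta,\omega\ge0$ and $|\bar a_ih|\le\zeta s_i(u,b)+\omega$ for all $i$, then for all $i$
$$a_iNh=p_i+(1-z)^kq_i,\qquad \|p_i\|_1\le C(\zeta s_i(u,b)+\omega),\qquad\|q_i\|_1\le C\|h\|,$$
where $p_i,q_i$ are polynomials and $\deg p_i\le\ell+m$. For $k=\infty$, the term with $q_i$ is absent.

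The slack absorbs $p_i$ provided each step changes each slack by a small *fraction*. We ensure this with the square-root regularizer, familiar from bandits (Audibert and Bubeck 2009). Let $\bar s>0$ bound all slacks, and define
$$\Psi(u,b)=\sum_i\Big(\sqrt{\bar s}-\sqrt{s_i(u,b)}\Big),\qquad U(\Gamma,\mu,b)=\operatorname*{argmin}_{u\in S(b)}\ \langle\Gamma,u\rangle+\mu\Psi(u,b).$$
The function $\Psi$ lies in $[0,C]$ and is nonincreasing in $b$. It is $\alpha$-strongly convex in $u$ for a constant $\alpha>0$, because $\bar A$ has full column rank.

**Lemma 3 (Stability).** Let $b,b'\in\mathcal B$ with $S(b),S(b')\neq\emptyset$, and let $\mu'\ge\mu>0$. Put $u=U(\Gamma,\mu,b)$, $u'=U(\Gamma',\mu',b)$ and $\zeta=(\|\Gamma'-\Gamma\|+\mu'-\mu)/\mu$. Then
$$|s_i(u',b)-s_i(u,b)|\le(e^{C\zeta}-1)s_i(u,b),\qquad\|U(\Gamma,\mu,b')-u\|\le C\|b'-b\|_1.$$

The remainder $(1-z)^kq_i$ is reduced by smoothing. For finite $k$, choose an integer block length $L\ge1$ and set
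$$K(z)=\Big(\frac{1+z+\dots+z^{L-1}}L\Big)^{k-1},\qquad\theta=L^{1-k}.$$
For $k=\infty$, set $L=1$, $K=1$ and $\theta=0$. Let $D=\deg K+\ell$ and $H_L=L+D+m$. Thus $H_L=kL+m$ for finite $k$, and $H_L=dm+1$ otherwise.

Block $j$ starts at $t_j=(j-1)L+1$. Given anchors $u_j$, displacements $h_j=u_j-u_{j-1}$ and filters $N_j$, the planned trajectory is
$$\xi=u_0+\sum_{j\ge1}KN_jh_j\mathbf 1_{t_j},\qquad\text{that is,}\qquad \xi_t=u_0+\sum_{j\ge1}W_j(t)h_j.\tag{1}$$
Here $W_j(t)$ is the sum of the coefficients of $KN_j$ of degree at most $t-t_j$. It has norm at most $C$, vanishes for $t<t_j$, and equals $\mathrm{Id}$ for $t\ge t_j+D$.

The filters also affect the losses. We account for this by charging gradients to anchors, extending the forward losses of Mhaisen and Iosifidis (2024) and Abdullah et al. (2026a, 2026b). Let $\nabla_\tau^r$ be the partial gradient of $f_\tau$ in the argument $x_{\tau-r}$, evaluated at $x_{\tau-m}^\tau$. Define
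$$\Gamma_j=\sum_{\tau\ge1}\sum_{r=0}^m\big(\mathrm{Id}-W_{j+1}(\tau-r)\big)^\top\nabla_\tau^r,\tag{2}$$
with $\nabla_\tau^r=0$ for $\tau>T$. Only rounds $\tau<t_j+H_L$ contribute. The estimate $\tilde\Gamma_j$ replaces each $\nabla_\tau^r$ with $\tau\ge t_j$ by the corresponding partial gradient of $\tilde f_{\tau|t_j}$ at $(u_{j-1},\dots,u_{j-1})$.

The anchor $u_j$ depends on $N_{j+1}$ through (2). To avoid a circular definition, we fit $N_{j+1}$ at the older anchor $u_{j-1}$. Lemma 3 ensures that it is still suitable when it is used.

> **Algorithm 1.** Input: $L$, a bound $\bar T\ge T$, and a large constant $C_0$.
>
> Set $\bar J=\lceil\bar T/L\rceil$, $\mu_0=\mu_1=C_0(L+\theta\sqrt{\bar J})$, $b^0=b^{\max}$, $\tilde\Gamma_0=0$, $u_0=U(0,\mu_0,b^0)$ and $N_1=N[u_0,b^0]$. Take $x_t=u_0$ for $t\le0$.
>
> For $j=1,2,\dots$:
> 1. Let $b^j$ be the coordinatewise minimum of $b^{\max},b_1,\dots,b_{t_j-1}$.
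> 2. Set $N_{j+1}=N[u_{j-1},b^{j-1}]$ and compute $\tilde\Gamma_j$.
> 3. Set $u_j=U(\tilde\Gamma_j,\mu_j,b^j)$.
> 4. During block $j$, play the Euclidean projection $x_t$ of $\xi_t$ onto $\mathcal X$.
> 5. With $E_j=\sum_{\tau\in\text{block }j}e_\tau^2$, set $\mu_{j+1}=\mu_j+LE_j/\mu_j+\mu_j\|h_j\|^2/C_0$.

**Lemma 4.** If $H\ge H_L$ and $C_0$ is a sufficiently large constant, then for every $T\le\bar T$,
$$\mathcal R_T+\mathcal V_T\le C\Big(L+\theta\sqrt{\bar J}+\sqrt{L\mathcal E_T}\Big),\qquad \mathcal V_T\le C\Big(LB_T+\theta\sqrt{\bar J\log(2L)}\Big).$$

### 4.1 Infinite Order

**Theorem 1.** Let $k=\infty$ and $H\ge dm+1$. Without knowing $T$ or $\mathcal E_T$, Algorithm 1 guarantees
$$\mathcal R_T\le C\big(1+\sqrt{\mathcal E_T}\big),\qquad\mathcal V_T\le CB_T.$$

**Discussion.** These systems have the optimistic regret of unconstrained memoryless OCO, against the full benchmark set. Their CCV has no $\log T$ factor and no prediction-error term. When $\mathcal B$ is a single point, $\mathcal V_T=0$. Linear dynamics, written as pairs of inequalities in state and input, then hold exactly. The theorem thus also gives a safe controller, started at the steady state $u_0$, that competes with all feasible steady states.

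### 4.2 Finite Order

For finite $k$, longer blocks make transitions cheaper but let prediction errors accumulate. We start with the longest blocks that the horizon permits and halve $L$ as errors are observed. Define
$$\rho_k(T,H,\varepsilon)=\sqrt T\,(\varepsilon+H^{-k})^{1-\frac1{2k}},\qquad\rho_\infty(T,H,\varepsilon)=\varepsilon\sqrt T.$$

**Theorem 2.** Let $k<\infty$ and $H\ge1$. There is a deterministic algorithm, knowing $T$ but not $\varepsilon=\sqrt{\mathcal E_T/T}$, such that
$$\mathcal R_T+\mathcal V_T\le C(H+\rho_k),\qquad\mathcal V_T\le C\big(H+\rho_k\sqrt{\log(2H)}\big).$$

**Discussion.** Since $\mathcal V_T\ge0$, the first inequality also bounds the regret. The second shows that negative regret does not hide a large violation. The additive $H$ is dominated by $\rho_k$ once $T\ge H^{2k+1}$.

## 5 The Limits of Predictions

The preceding rates are optimal for each individual system.

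**Theorem 3.** Fix any system of order $k\le\infty$, any $T,H\ge1$ and any $\varepsilon\in[0,1]$. For every randomized algorithm there is an instance with $\mathcal E_T\le\varepsilon^2T$ on which
$$\mathbb E[\mathcal R_T+\mathcal V_T]\ge c\,\rho_k(T,H,\varepsilon)-C.$$
The losses are linear and memoryless. The budget is constant and may be announced in advance.

The horizon in Theorem 1 cannot be shortened in general.

**Proposition 1.** For all $d,m\ge1$ there is a system of infinite order on which, with exact predictions of horizon $H\le dm$, every algorithm has worst-case $\mathbb E[\mathcal R_T+\mathcal V_T]\ge d^{-1}\sqrt{(T-dm)^+/2}$.

Finally, we drop Assumptions 1 and 2 and supply predictions of the constraints as well.

**Theorem 4.** Let $\mathcal X$ be convex and compact. Let $f_t,g_t$ and their predictions be convex and $1$-Lipschitz. Let $e_\tau$ be the largest Lipschitz constant among the functions $\tilde f_{\tau|t}-f_\tau$ and $\tilde g^+_{\tau|t}-g^+_\tau$. There is a deterministic algorithm, knowing $T$ but not $\varepsilon=\sqrt{\mathcal E_T/T}$, such that
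$$\mathcal R_T+\mathcal V_T\le C(H+\rho_1),\qquad\mathcal V_T\le C(H+\rho_1)\log(2T).$$
Here $C$ depends only on $m$ and the diameter of $\mathcal X$.

**Discussion.** Theorem 3 applies to $\mathcal X=[-1,1]$ and $g_t=(x_t-x_{t-1})/2$, which has order one. Hence the first bound of Theorem 4 is optimal up to its additive term.

This instance is separable and linear, so the guarantee of Abdullah et al. (2026a) cannot be extended to the full benchmark set. Even exact predictions over $H=O(\log T)$ rounds leave a cost of $\Omega(\sqrt{T/\log T})$. It also follows that the trajectory-dependent errors of Abdullah et al. (2026b) cannot in general be made small by knowing a short window of future functions exactly.

## 6 Conclusions

For finite systems of linear memory constraints, the order determines the value of both longer and more accurate predictions. Infinite order permits constant regret and violation. Finite order leaves a $\sqrt T$ cost whose coefficient decays at an explicit polynomial rate. General convex COCO-M has the rate of order one.

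Three quantitative questions remain. The constants in Theorems 1–3 depend on the size and conditioning of the system and have not been optimized. We do not know whether the additive $H$ is needed when $H>T^{1/(2k+1)}$. We also have not shown that the logarithms in the separate CCV bounds are necessary.

## Appendix A. Proofs of Sections 3 and 4

Besides the Smith factorization, we use two classical facts.

- **Scaled projections** (Stewart 1989; Todd 1990). If $\bar A$ has full column rank, the matrices $(\bar A^\top\Lambda\bar A)^{-1}\bar A^\top\Lambda$ are uniformly bounded over all positive diagonal $\Lambda$.
- **Error bound** (Hoffman 1952). The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

### A.1 Proof of Lemma 1

Write $A_I=\mathsf{PDQ}$ and set $\pi_l=0$ for $r<l\le d$.

(a) Since $\bar A_I\delta=0$, the vector $\mathsf Q(1)\delta$ is supported on coordinates with $\pi_l(1)=0$. If $k<\infty$, each such $\pi_l$ is divisible by $(1-z)^k$. Take $\beta=\mathsf Q(z)^{-1}\mathsf Q(1)\delta$, reduced modulo $(1-z)^k$.

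If $k=\infty$, then $\bar A_I$ has rank $r$. When $r=0$ or $\delta=0$, take $\beta=\delta$. Otherwise $1\le r\le d-1$. After permuting coordinates, choose $r$ rows $[M(z)\ \ M'(z)]$ of $A_I$ with $M(1)$ invertible, and split $\delta=(\delta',\delta'')$ accordingly. Set
$$\beta=\frac1{\det M(1)}\Big(-\operatorname{adj}M(z)\,M'(z)\delta'',\ \det M(z)\,\delta''\Big).$$
Then $\deg\beta\le rm$ and $\beta(1)=\delta$. The chosen rows annihilate $\beta$ and span the row space of $A_I$ over the rational functions. Hence $A_I\beta=0$.

(b) Choose $I$ and $l$ with $\pi_l=(1-z)^k\pi$ and $\pi(1)\ne0$. Let $y$ be row $l$ of $\mathsf P^{-1}$, let $w$ be $\pi$ times row $l$ of $\mathsf Q$, and let $\delta$ be column $l$ of $\mathsf Q(1)^{-1}$ divided by $\pi(1)$. The three identities follow by substitution. ∎

### A.2 Proof of Lemma 2

**Claim.** For each $\delta\ne0$ there is $c_\delta>0$ with this property. If $b\in\mathcal B$, $\lambda>0$ and $u\pm\lambda\delta\in S(b)$, then some $I\in\mathcal I$ satisfies $\bar A_I\delta=0$ and $s_i(u,b)\ge c_\delta\lambda$ for all $i\notin I$.

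To prove it, consider the polytope
$$\{(u,b,\lambda):b\in\mathcal B,\ \lambda\ge0,\ u\pm\lambda\delta\in S(b)\}.$$
Write the given point as a convex combination of its finitely many vertices. By the last coordinate, some vertex $(u',b',\lambda')$ with $\lambda'>0$ has weight $\vartheta\ge c'_\delta\lambda$. Let $I$ be the active set at $(u',b')$. Since both $u'\pm\lambda'\delta$ are feasible, $\bar A_I\delta=0$.

Slacks are linear and nonnegative on the polytope, so $s_i(u,b)\ge\vartheta s_i(u',b')$. For $i\notin I$, the last factor is one of finitely many positive numbers. This proves the claim.

Now write $s_i=s_i(u,b)$. Scan the rows in order of nondecreasing slack, keeping row $i$ when $\bar a_i$ is linearly independent of those already kept. This yields a basis $\bar a_{i_1},\dots,\bar a_{i_d}$. Let $\delta_1,\dots,\delta_d$ be its dual basis. Only finitely many such vectors can occur.

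If $s_i<s_{i_l}$, then $\bar a_i$ lies in the span of $\bar a_{i_1},\dots,\bar a_{i_{l-1}}$, so $\bar a_i\delta_l=0$. Consequently $u\pm c\,s_{i_l}\delta_l\in S(b)$. If $s_{i_l}>0$, the claim gives $I_l\in\mathcal I$ with
$$\bar A_{I_l}\delta_l=0,\qquad s_{i_l}\le Cs_i\quad(i\notin I_l).\tag{3}$$
Let $\beta_l$ be given by Lemma 1(a), fixing one choice for each pair $(I_l,\delta_l)$. If $s_{i_l}=0$, take $I_l=\emptyset$ and $\beta_l=\delta_l$, and (3) still holds.

Set $N=\sum_l\beta_l\bar a_{i_l}$. Then $N(1)=\mathrm{Id}$ and
$$a_iNh=\sum_l(\bar a_{i_l}h)\,a_i\beta_l.$$
Let $p_i$ collect the terms with $i\notin I_l$. By (3), their coefficients satisfy $|\bar a_{i_l}h|\le C\zeta s_i+\omega$. The other terms vanish if $k=\infty$. If $k<\infty$, they are divisible by $(1-z)^k$, and the quotient has norm at most $C\|h\|$. ∎

### A.3 Proof of Lemma 3

First increase every coordinate of $b$ and $b'$ by $\eta\in(0,1]$. Every budget on the segment between them now has a strictly feasible point, and slacks remain uniformly bounded. Since $-\sqrt s$ has infinite slope at $0$, all slacks of the minimizer are positive. It is characterized by
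$$\Gamma+\tfrac\mu2\bar A^\top s^{-1/2}=0,$$
with powers taken coordinatewise. By the implicit function theorem it is smooth in $(\Gamma,\mu,b)$.

Put $\Lambda=\operatorname{diag}(s^{-3/2})$ and $Z=(\bar A^\top\Lambda\bar A)^{-1}\bar A^\top\Lambda$. Write $d\Gamma=\bar A^\top v$ with $\|v\|\le C\|d\Gamma\|$. Differentiating, with $ds=db-\bar A\,du$, gives
$$du=Z\Big(db-\frac{2\,d\mu}\mu\,s-\frac4\mu\Lambda^{-1}v\Big).\tag{4}$$
The scaled projection bound gives $\|Z\|\le C$. Varying only $b$ proves the second assertion.

Let $\Pi=\bar AZ$. Its entries are bounded, and $\Lambda\Pi$ is symmetric. Therefore $\Pi_{il}=\Pi_{li}(s_i/s_l)^{3/2}$, and
$$|\Pi_{il}|\,s_l\le Cs_l\min\{1,(s_i/s_l)^{3/2}\}\le Cs_i.$$
When $db=0$, coordinate $l$ of the bracket in (4) has magnitude at most $Cs_l(\|d\Gamma\|+|d\mu|)/\mu$. Thus
$$|d\log s_i|\le C(\|d\Gamma\|+|d\mu|)/\mu.$$
Integrating along the segment from $(\Gamma,\mu)$ to $(\Gamma',\mu')$ proves the first assertion.

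Finally let $\eta\downarrow0$. The relaxed feasible sets contain the original one, and the objective is continuous. So every limit point of the relaxed minimizers is the unique original minimizer. Both inequalities pass to the limit. ∎

### A.4 Proof of Lemma 4

In Steps 1–3, $C$ does not depend on $C_0$. Let $J=\lceil T/L\rceil$, $h_0=0$ and $b^{J+1}=b^\star$. Write
$$s_i^j=s_i(u_j,b^j),\qquad\omega_j=\|b^j-b^{j-1}\|_1.$$
The budgets $b^j$ decrease coordinatewise, so $\sum_j\omega_j=B_T$. Fix an integer $n_0\ge H_L/L+2$ independent of $L$. Put $\Omega_j=\sum_{l=j-n_0}^{j+1}\omega_l$, so that $\sum_j\Omega_j\le CB_T$. Terms with indices out of range are zero.

**Step 1: Stability.** Both $\tilde\Gamma_j$ and $\tilde\Gamma_{j-1}$ equal $\sum_{\tau<t_{j-1}}\sum_r\nabla_\tau^r$ plus $O(L)$ bounded terms. Also $E_j\le4L$. Hence
$$\zeta_j:=\frac{\|\tilde\Gamma_j-\tilde\Gamma_{j-1}\|+\mu_j-\mu_{j-1}}{\mu_{j-1}}\le\frac{CL}{\mu_{j-1}}+\frac{\|h_{j-1}\|^2}{C_0}\le\frac C{C_0}.\tag{5}$$
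Apply Lemma 3, changing first $(\Gamma,\mu)$ and then $b$. For large $C_0$,
$$\max\{|\bar a_ih_j|,\ |s_i^j-s_i^{j-1}|\}\le C\zeta_js_i^{j-1}+C\omega_j.\tag{6}$$
Taking $C_0$ large also gives
$$\mu_j\le2\mu_{j-1},\qquad s_i^j\le2s_i^{j-1}+C\omega_j,\qquad s_i^{j-1}\le2s_i^j+C\omega_j.\tag{7}$$

**Step 2: Violation.** The filter $N_l$ was fitted at anchor $l^-=(l-2)^+$. By (5)–(7),
$$|\bar a_ih_l|\le(C/C_0)s_i^{l^-}+C(\omega_{l-1}+\omega_l).$$
Lemma 2 gives $a_iN_lh_l=p_{il}+(1-z)^kq_{il}$, where $p_{il}(1)=\bar a_ih_l$. Applying (7) at most $n_0$ times,
$$\|p_{il}\|_1\le(C/C_0)s_i^j+C\Omega_j\qquad(j-n_0+2\le l\le j).$$

Fix $t$ in block $j$. The number $(Kp_{il}\mathbf 1_{t_l})_t$ is zero for $l>j$, and equals $p_{il}(1)$ once $t-t_l\ge D+m$. The remaining indices lie in the range just displayed. For them it differs from $p_{il}(1)$ by at most $\|p_{il}\|_1$, since $K(1)=\|K\|_1=1$. Thus, for large $C_0$,
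$$\bar a_iu_0+\sum_l(Kp_{il}\mathbf 1_{t_l})_t\le\bar a_iu_j+\frac C{C_0}s_i^j+C\Omega_j\le b_i^j+C\Omega_j\le b_{t,i}+C\Omega_j.$$

For $k=\infty$, the left side is $(a_i\xi)_t$. For finite $k$ we must add $\sum_l(K(1-z)^kq_{il}\mathbf 1_{t_l})_t$. Now
$$K(z)(1-z)^k=\theta\,(1-z^L)^{k-1}(1-z),$$
and $(1-z)\mathbf 1_{t_l}$ is a unit impulse. The $l$-th added sequence therefore has $\ell_1$ norm at most $2^{k-1}\theta\|q_{il}\|_1\le C\theta\|h_l\|$. In both cases,
$$\hat V:=\sum_{t\le T}\sum_i\big((a_i\xi)_t-b_{t,i}\big)^+\le CLB_T+C\theta\sum_j\|h_j\|.\tag{8}$$
The rows include the inequalities of $\mathcal X$. Hoffman's bound thus gives
$$\sum_{t\le T}\|x_t-\xi_t\|\le C\hat V,\qquad\text{and hence}\qquad\mathcal V_T\le C\hat V.\tag{9}$$

**Step 3: Regret.** Let $u\in S(b^\star)$ be the benchmark. Put $W_0\equiv\mathrm{Id}$ and $\Gamma_{-1}=0$. For $t\le T$, summation by parts in (1) gives
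$$\xi_t-u=\sum_{j=0}^J\big(W_j(t)-W_{j+1}(t)\big)(u_j-u).$$
Convexity, (2) and (9) yield
$$\mathcal R_T\le\sum_{\tau,r}\langle\nabla_\tau^r,x_{\tau-r}-u\rangle\le\sum_{j=0}^J\langle\Gamma_j-\Gamma_{j-1},u_j-u\rangle+C\hat V.\tag{10}$$

Let $\Phi_j=\langle\tilde\Gamma_j,u_j\rangle+\mu_j\Psi(u_j,b^j)$ and $Y=\sum_{j=1}^J\mu_{j-1}\|h_j\|^2$. The domains shrink and the regularizers increase with $j$. Strong convexity at the minimizer $u_{j-1}$ therefore gives
$$\Phi_j-\Phi_{j-1}\ge\langle\tilde\Gamma_j-\tilde\Gamma_{j-1},u_j\rangle+\tfrac\alpha2\mu_{j-1}\|h_j\|^2.$$
Since $\Phi_0\ge0$ and $\Phi_J\le\langle\tilde\Gamma_J,u\rangle+C\mu_J$,
$$\sum_{j=1}^J\langle\tilde\Gamma_j-\tilde\Gamma_{j-1},u_j-u\rangle\le C\mu_J-\tfrac\alpha2Y.\tag{11}$$

Put $\Delta_j=\Gamma_j-\tilde\Gamma_j$, so that $\|\Delta_j\|\le CL$. The sum over $j$ in (10) exceeds the left side of (11) by
$$\langle\Delta_J,u_J-u\rangle-\sum_{j=1}^J\langle\Delta_{j-1},h_j\rangle\le CL+\sum_{j=0}^{J-1}\frac{\|\Delta_j\|^2}{\alpha\mu_j}+\frac\alpha4Y.\tag{12}$$

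For $t_j-m\le t<t_j+H_L$, (1) and nonexpansiveness of the projection give
$$\|x_t-u_{j-1}\|\le C\sum_{|l-j|\le n_0}\|h_l\|.$$
If $j\ge1$ and $t_j+H_L-1\le T$, smoothness and Cauchy–Schwarz imply
$$\|\Delta_j\|^2\le CL\sum_{l=j}^{j+n_0}E_l+CL^2\sum_{|l-j|\le n_0}\|h_l\|^2.$$
At most $n_0+1$ indices are excluded, and each has $\|\Delta_j\|^2/\mu_j\le CL$.

The update of $\mu_j$ gives $\mu_j^2\ge\mu_0^2+2L\sum_{l<j}E_l\ge L\sum_{l\le j}E_l$. Hence $\sum_jLE_j/\mu_j\le2\sqrt{L\mathcal E_T}$. Using (7) and $\mu_0\ge C_0L$, we get
$$\sum_{j=0}^{J-1}\frac{\|\Delta_j\|^2}{\mu_j}\le CL+C\sqrt{L\mathcal E_T}+\frac{CY}{C_0^2},\qquad\mu_J\le\mu_0+2\sqrt{L\mathcal E_T}+\frac{2Y}{C_0}.$$
Moreover,
$$\theta\sum_j\|h_j\|\le\theta\sqrt{\bar JY/\mu_0}\le\frac{\sqrt{\mu_0Y}}{C_0}\le\frac{\mu_0+Y}{C_0}.$$
Combining these estimates with (8)–(12),
$$\mathcal R_T+\mathcal V_T\le C\mu_0+C\sqrt{L\mathcal E_T}-\Big(\frac\alpha4-\frac C{C_0}\Big)Y.$$
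Fix $C_0$ large enough that the last term is nonpositive. This proves the first bound.

**Step 4: Path length.** For $k=\infty$, (8) and (9) already prove the second bound. For finite $k$, it remains to show that $\sum_j\|h_j\|\le C\sqrt{\bar J\log(2L)}$.

Let $j^*$ be the first index in $\{1,\dots,J\}$ with $\mu_{j^*}\ge L\sqrt{\bar J}$, or $J$ if there is none. By (7) and $\mu_0\ge\theta\sqrt{\bar J}$, we have $\mu_{j^*}/\mu_0\le2L^k$. The update gives $\log(\mu_{j+1}/\mu_j)\ge c\|h_j\|^2$. Thus
$$\sum_{j\le j^*}\|h_j\|^2\le C\log(2L),$$
and Cauchy–Schwarz bounds this part of the path.

Since $\bar A$ has full column rank, (6) gives $\|h_j\|\le C\zeta_j+C\omega_j$, with $C$ independent of $C_0$. For $j>j^*$ and large $C_0$, (5) then implies
$$\|h_j\|\le C/\sqrt{\bar J}+\tfrac12\|h_{j-1}\|+C\omega_j.$$
Summing gives $\sum_{j>j^*}\|h_j\|\le C\sqrt{\bar J}$. ∎

### A.5 Proof of Theorems 1 and 2

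Theorem 1 is Lemma 4 with $L=1$ and $\theta=0$. In this case the algorithm does not use $\bar T$.

For Theorem 2, first suppose $H<k+m$. Replace the missing predictions by zero and take $L=1$. Both bounds of Lemma 4 are then at most $C\sqrt T\le C\rho_k$.

Otherwise, start with the largest power of two $L$ satisfying $kL+m\le H$. It satisfies $L\ge H/(2k+m)$. Use $\bar T=T$. Whenever the error accumulated since round $1$ exceeds $4TL^{-2k}$, halve $L$ until this is no longer so, and restart Algorithm 1. Since $\mathcal E_T\le4T$, we always have $L\ge1$.

Each run uses its own virtual initial history, at an additional cost of at most $C$. The global benchmark is feasible in every run, so the bounds add. A run with block length $L$ has total squared error at most $4TL^{-2k}+4$. By Lemma 4, its contributions to $\mathcal R_T+\mathcal V_T$ and to $\mathcal V_T$ are at most
$$C\big(L+\sqrt TL^{1/2-k}\big)\qquad\text{and}\qquad C\big(L+\sqrt TL^{1/2-k}\sqrt{\log(2H)}\big).$$
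The terms $L$ sum to at most $2H$. The other terms form a geometric sum dominated by the final block length $L_f$.

Either there was no restart, or $\mathcal E_T>4T(2L_f)^{-2k}$. In both cases $L_f^{-k}\le C(H^{-k}+\varepsilon)$, so $\sqrt TL_f^{1/2-k}\le C\rho_k$. ∎

## Appendix B. Proofs of Section 5

Below, $\chi_1,\chi_2,\dots$ are independent uniform signs. We use the standard bound $\mathbb E|\chi_1+\dots+\chi_N|\ge\sqrt{N/2}$. A lower bound in expectation over the signs implies the same bound for some fixed choice of them.

### B.1 Proof of Theorem 3

**Infinite order.** Choose $u^0\pm\delta\in S(b^{\max})$ with $0<\|\delta\|\le1$. Take $b_t=b^{\max}$, $f_t=\varepsilon\chi_t\langle\delta,x_t-u^0\rangle$, and zero predictions. The learner's expected loss is zero. The better of the two points has expected loss at most $-c\varepsilon\sqrt T$.

**Finite order.** Take $I,\delta,y,w$ from Lemma 1(b), and $(u^0,b)$ with active set $I$. Set $b_t=b$. Since $\bar A_I\delta=0$, there is a constant $\eta>0$ with $u^0\pm\eta\delta\in S(b)$.

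Put $v_t=x_t-u^0$, extended by zero for $t\le-m$, and define
$$\sigma=-A_I(z)v,\qquad\psi=w(z)v,\qquad\Sigma=\sum_{t=1}^T\|\sigma_t\|_1.$$
For $t\ge1$, the entries of $\sigma_t$ are the actual slacks $b_i-(a_ix)_t$, $i\in I$. Their sum is at least $\|\sigma_t\|_1-2n\,g_t^+(x_{t-m}^t)$. Let $\lambda^0=-\sum_{i\in I}\bar a_i^\top$. Summing over $t$, with boundedly many boundary terms, gives
$$\sum_{t=1}^T\langle\lambda^0,v_t\rangle\ge\Sigma-2n\mathcal V_T-C.\tag{13}$$
Since $(1-z)^k\psi=-y(z)\sigma$, we also have
$$\sum_{t=1}^T|((1-z)^k\psi)_t|\le C(\Sigma+1).\tag{14}$$

*The instance.* Let $L=\min\{H,\lceil\varepsilon^{-1/k}\rceil\}$, with $L=H$ if $\varepsilon=0$. Then $L^{-k}\ge c(H^{-k}+\varepsilon)$. Write $w=\sum_{r=0}^qw_rz^r$, and divide time into blocks of length $L'=2L+q$.

Let $\phi_t=\kappa L^{-k}\chi_j$ on the last $L$ rounds of the $j$-th complete block, and $\phi_t=0$ elsewhere. Define
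$$f_t=\Big\langle\gamma\lambda^0+\sum_{r=0}^q\phi_{t+r}w_r^\top,\ x_t-u^0\Big\rangle.$$
Here $0<\gamma\le1/(2n)$ satisfies $\gamma\|\lambda^0\|\le1/2$, and $\kappa>0$ is a small constant. Assumption 2 then holds.

If $L=H$, give exact predictions. Otherwise predict the function $\langle\gamma\lambda^0,x_t-u^0\rangle$, whose error is at most $C\kappa L^{-k}\le\varepsilon$. The sign $\chi_j$ first enters a loss after round $T_j+L$, where $T_j=(j-1)L'$. In both cases, the decisions up to round $T_j$ are independent of $\chi_j$.

*The learner's loss.* The total loss is
$$\gamma\sum_t\langle\lambda^0,v_t\rangle+\sum_t\phi_t\psi_t.$$
Let $P_j$ be the polynomial of degree less than $k$ that interpolates $\psi$ at $T_j-k+1,\dots,T_j$. Solving the difference equation gives, for $t>T_j$,
$$\psi_t=P_j(t)+\sum_{\tau=T_j+1}^t\binom{t-\tau+k-1}{k-1}\,((1-z)^k\psi)_\tau.$$
The first term is independent of $\chi_j$. Within block $j$, the binomial coefficients are at most $(L')^{k-1}$. By (14),
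$$\mathbb E\sum_t\phi_t\psi_t\ge-\kappa L^{1-k}(L')^{k-1}C(\mathbb E\Sigma+1)\ge-C\kappa(\mathbb E\Sigma+1).$$
Choose $\kappa$ so that $C\kappa\le\gamma$. Together with (13) and $2n\gamma\le1$, this shows that the expected total loss plus $\mathbb E\mathcal V_T$ is at least $-C$.

*The benchmark's loss.* We have $\langle\lambda^0,\delta\rangle=0$ and $w(1)\delta=1$. The points $u^0\pm\eta\delta$ therefore have total losses $\pm\eta\kappa L^{1-k}\sum_j\chi_j$. Hence
$$\mathbb E[\mathcal R_T+\mathcal V_T]\ge cL^{1-k}\sqrt{\lfloor T/L'\rfloor}-C\ge c\sqrt TL^{1/2-k}-C\ge c\rho_k-C.\qquad∎$$

### B.2 Proof of Proposition 1

Take $\mathcal X=[-1,1]^d$ and the constraints $\pm(x_t^{(l+1)}-x_{t-m}^{(l)})\le0$ for $1\le l<d$. These rows have rank $d-1$, both at $z=1$ and over the rational functions. Adding any row of the box makes both ranks $d$. So the order is infinite.

Let $f_t=\chi_tx^{(d)}_{t-m}/d$ for $t>dm$, and $f_t=0$ otherwise. Following the chain of constraints,
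$$\sum_{t>dm}\big|x_{t-m}^{(d)}-x_{t-dm}^{(1)}\big|\le(d-1)\mathcal V_T.$$
Since $H\le dm$, the decision $x_{t-dm}$ is independent of $\chi_t$. The expected loss plus $\mathbb E\mathcal V_T$ is thus nonnegative. The better of the feasible points $\pm(1,\dots,1)$ has loss $-d^{-1}|\sum_{t>dm}\chi_t|$. ∎

### B.3 Proof of Theorem 4

We apply the exponential penalty of Sinha and Vaze (2024), in the optimistic form of Lekeufack and Jordan (2024), to blocks, and count movement as violation.

Use the restart rule of Appendix A.5 with $k=1$, starting from the largest power of two at most $H$. Consider one run, with block length $L$ and $J\le T/L+1$ blocks. Its errors satisfy $\sum_jE_j\le4T/L^2+4$. Put $\mu=L+\sqrt{T/L}$. By the summation in Appendix A.5, it suffices to bound the run's regret plus CCV by $C\mu$, and its CCV by $C\mu\log(2T)$.

Let $F_j(u)$ and $G_j(u)$ be the sums of $f_t(u,\dots,u)$ and $g_t^+(u,\dots,u)$ over block $j$. Fix $u_0\in\mathcal X$ as the initial history, and let $M=C_0\mu$ for a large constant $C_0$. Define
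$$Q_j=\sum_{l=1}^j\big(G_l(u_l)+\|h_l\|\big),\qquad\lambda_j=e^{Q_{j-1}/M},\qquad\mathcal L_j=F_j+\lambda_jG_j,$$
with $h_l=u_l-u_{l-1}$ and $\lambda_0=1$. Form $\tilde{\mathcal L}_j$ in the same way from the predictions issued at the start of block $j$. Throughout that block, play
$$u_j=\operatorname*{argmin}_{u\in\mathcal X}\ \sum_{l<j}\mathcal L_l(u)+\tilde{\mathcal L}_j(u)+\frac{\mu\lambda_j}2\|u-u_0\|^2.$$

Let $u$ be the benchmark and $\hat R=\sum_j(F_j(u_j)-F_j(u))$. By the triangle inequality,
$$\sum_t\|x_{t-m}^t-(x_t,\dots,x_t)\|\le m^2\sum_j\|h_j\|.$$
So the run's regret is at most $\hat R+m^2Q_J$, and its CCV is at most $m^2Q_J$.

Since $G_j(u)=0$, we have $Q_j-Q_{j-1}\le CL\le M/2$ for large $C_0$. Consequently,
$$\lambda_{j+1}\le2\lambda_j,\qquad\lambda_j(Q_j-Q_{j-1})\ge\tfrac M2(\lambda_{j+1}-\lambda_j).\tag{15}$$

The function $\mathcal L_j-\tilde{\mathcal L}_j$ has Lipschitz constant at most $C\lambda_j\sqrt{LE_j}$ for $j<J$, and at most $C\lambda_JL$ for $j=J$. Repeat the telescoping in (11) and (12), with the convex function $\sum_{l<j}\mathcal L_l+\tilde{\mathcal L}_j$ in place of $\langle\tilde\Gamma_j,\cdot\rangle$. With $E_0=0$, this gives
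$$\hat R+\sum_j\lambda_jG_j(u_j)\le C\mu\lambda_J+\sum_j\lambda_{j-1}\Big(C\sqrt{LE_{j-1}}\,\|h_j\|-\frac\mu2\|h_j\|^2\Big).$$
Add $\sum_j\lambda_j\|h_j\|$ to both sides, use (15), and maximize each quadratic in $\|h_j\|$:
$$\hat R+\frac M2(\lambda_{J+1}-1)\le C\lambda_J\Big(\mu+\frac{J+L\sum_jE_j}\mu\Big)\le C\mu\lambda_{J+1}.$$
This constant does not depend on $C_0$. For $C_0\ge4C$,
$$\hat R+\frac M4e^{Q_J/M}\le\frac M2.$$
The function $2m^2y-e^y/4$ is bounded above, so $\hat R+2m^2Q_J\le CM$. Also $\hat R\ge-CT$, so $Q_J\le CM\log(2T)$. These are the two required bounds. ∎
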